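\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,dsfont,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}

\title{\textbf{Convex Set Detection and Estimation\\ on a Few Pixel Grids}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A convex subset of $[0,1]^d$ can be estimated from $n$ noisy labels at the rate $n^{-2/(d+1)}$ if the design is random, but only at the rate $n^{-1/d}$ on a pixel grid. We prove that $\max(d,3)$ generically rotated copies of the grid restore the first rate, uniformly over all convex sets and with no logarithmic loss. Two grids in generic linear position lose a factor at least $(\ln n)^{1/(d+1)}$, and exactly this factor in the plane. In dimensions two and three, the right number of generic grids is therefore three. For every number $k$ of generic grids and every $d$, we also find the separation rate for detecting a convex set, $n^{-k/(k+d-1)}$, and the minimax rates for polytopes and for boundaries of smoothness between one and two. For these two classes, no fixed number of generic grids matches the random design.
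\end{abstract}

\section{Introduction}

Let $d\geq 2$, and let $G$ be an unknown subset of $Q=[0,1]^d$, observed through
\begin{equation}\label{Model}
Y_i=\mathds 1(X_i\in G)+\xi_i,\qquad i=1,\ldots,N,
\end{equation}
where the $\xi_i$ are i.i.d. errors. Two designs $\mathcal X=(X_1,\ldots,X_N)$ are classical, and we study a third one:
\begin{enumerate}
\item[(DD)] the points of the grid $n^{-1/d}\Z^d$ that lie in $Q$;
\item[(RD)] $n$ independent uniform points of $Q$;
\item[(GD)] the points in $Q$ of $k$ grids $\Lambda_j+t_j$, $j=1,\ldots,k$, listed with multiplicity, where $\Lambda_j=n^{-1/d}A_j\Z^d$, $\det A_j=1$ and $t_j\in\R^d$.
\end{enumerate}
The design (GD) describes $k$ pictures of one object, taken with the same sensor in $k$ positions. The number $k$ is fixed, so $N$ is of order $n$. We use two notions of generic position.

\begin{condition}\label{AR}
The matrices $A_j$ are independent, uniformly distributed rotations.
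\end{condition}

\begin{condition}\label{AL}
The matrices $A_j$ are independent, with bounded and compactly supported densities with respect to the Haar measure of $SL_d(\R)$.
\end{condition}

Assumption \ref{AL} allows arbitrarily small distortions of the cubic grid. In both cases \emph{the matrices are drawn first and then frozen}. The worst set $G$ is chosen afterwards, and it may be adapted to the grids.

Our starting point is the paper of Brunel \cite{Brunel2014} on Model \eqref{Model} in dimension one. It attributes the error of estimation to two sources, the complexity of the class and the size of the smallest detectable set, and it asks how they interact in higher dimension. On the line, (DD) and (RD) give the same rates in every case where both are treated. For $d\geq2$ they do not. Under (RD), the minimax rate is $(\ln n)/n$ for polytopes with a given number of vertices and $n^{-2/(d+1)}$ for convex sets \cite{Brunel2013,Brunel2014}. It is $n^{-\beta/(\beta+d-1)}$ for boundary fragments of smoothness $\beta$ \cite{KT}. Under (DD), all these rates fall to $n^{-1/d}$ (for $\beta\geq 1$), because a flat piece of boundary can move freely between two layers of pixels; see \cite{KT}. Thus the faster rates are lost on the design that digital images use.

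A single grid does better for particular sets. Hall and Raimondo \cite{HR97,HR98} showed that the error in the plane depends on the arithmetic of the slope, and that smooth curved boundaries are approximated within a logarithmic factor of the optimal rate. B\'ar\'any and Larman \cite{BL98} proved that the convex hull of the grid points in a ball misses a volume of order $n^{-2/(d+1)}$. B\'ar\'any and Matou\v sek \cite{BM} studied this hull when the body is fixed in advance and the lattice is moved at random. These results do not, and cannot, hold for all convex sets on one frozen grid.

Unions of grids have been considered in connection with Danzer's problem. Bambah and Woods \cite{BW} proved that a finite union of grids always avoids convex sets of arbitrarily large volume. Adiceam, Solomon and Weiss \cite{ASW} and Shirandami \cite{Shi} bounded the length of the thin tubes that avoid generic unions. For comparison, the largest convex set avoiding the design (RD) has volume asymptotic to $d(\ln n)/n$, by a theorem of Peres and Yang \cite{PY}. We know of no earlier minimax rates for (GD) with $k\geq2$.

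Our proofs rely on several known ideas. The use of short dual vectors to locate the gaps of a lattice comes from the flatness theorem, as in \cite{BL98}. Coverings by Macbeath regions go back to \cite{ELR,BL88}, and such regions are counted by polarity in \cite{AAFM}. Averages over lattices are computed with the formulas of Siegel, Rogers and Schmidt \cite{Siegel,Rogers,Schmidt60}.

\subsection{Notation}

We write $|\cdot|$ for the volume, $\|\cdot\|$ for the Euclidean norm, $B$ for the unit ball and $E^\circ$ for the polar of $E$. The dual lattice $\Lambda^*$ consists of the vectors $u$ such that $u\cdot p\in\Z$ for all $p\in\Lambda$. The symbols $\bP,\bE$ refer to the matrices. The symbols $\PP_G,\E_G$ refer to the noise, for a given design. We assume that $\E e^{u\xi_i}\leq e^{\sigma^2u^2/2}$ for some $\sigma>0$ and all $u\in\R$.

We consider three classes of sets:
\begin{description}
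\item[- ] $\mathcal C$, the compact convex subsets of $Q$;
\item[- ] $\mathcal P_r$, the polytopes in $Q$ with at most $r$ vertices, where $r\geq d+1$;
\item[- ] $\mathcal F_\beta$, for $1<\beta\leq2$, the boundary fragments $\{(y,z)\in Q: z\leq g(y)\}$, where $g:[0,1]^{d-1}\to[0,1]$ is differentiable and $\|\nabla g(y)-\nabla g(y')\|\leq\|y-y'\|^{\beta-1}$.
\end{description}
For a given design, the minimax risk on a class $\mathcal G$ is
$$\mathcal R_n(\mathcal G)=\inf_{\hat G}\sup_{G\in\mathcal G}\E_G|G\triangle\hat G|.$$
The error of a test $\psi$ of $G=\emptyset$ against $|G|\geq h$ is
$$\gamma_n(\psi,h)=\PP_\emptyset[\psi=1]+\sup_{G\in\mathcal C,\,|G|\geq h}\PP_G[\psi=0].$$
We denote by $h_n^*$ the infimum of the $h$ for which some test has error at most $1/2$.

These quantities depend on the design. We write $U_n\lesssim_{\bP}v_n$ if for each $\varepsilon>0$ there is $C_\varepsilon$ such that, for every large $n$, with $\bP$-probability at least $1-\varepsilon$, one has $U_n\leq C_\varepsilon v_n$ for all shifts $t_1,\ldots,t_k$. The relations $\gtrsim_{\bP}$ and $\asymp_{\bP}$ are defined in the same way. The positive constants $c,C$ may change from line to line. They depend only on $d,k,\sigma,r,\beta$ and on the laws of the matrices. Throughout, $n$ is assumed to be large enough.

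\subsection{Contributions of the paper}

\begin{enumerate}
\item We determine the separation rate, and the minimax rates on $\mathcal P_r$ and $\mathcal F_\beta$, for all $d$ and $k$. These minimax rates remain polynomially slower than under (RD).
\item Our main result is that the class $\mathcal C$ behaves differently. With $\max(d,3)$ grids, the least square estimator attains the rate $n^{-2/(d+1)}$, which no design of the same size can improve. Thus $\mathcal C$ and $\mathcal F_2$, which have the same rate under (RD) and the same rate under (DD), have different rates under (GD).
\item We show that two generic grids do not suffice in any dimension. For $d=2,3$ they give the right power of $n$, and for $d=2$ the rate is exactly $n^{-2/3}(\ln n)^{1/3}$.
\end{enumerate}

\subsection{Organization of the paper}

Section \ref{SecDet} treats detection and Section \ref{SecEst} treats estimation. Section \ref{SecDisc} collects the rates and states what is left open. All proofs are in Section \ref{SecProofs}.

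\section{Detection of a set}\label{SecDet}

Call an ellipsoid in $Q$ \emph{rich} if it contains at least $(\ln n)^2$ design points. A rich ellipsoid is \emph{bright} if the average of its labels exceeds $1/2$, and \emph{dark} otherwise. The scan test $\psi_n$ rejects when there is a bright ellipsoid.

The noise is not what limits this test. A thin slab escapes a grid when its normal is close to a short dual vector. It escapes all $k$ grids when $k$ such vectors, one for each grid, are nearly parallel. The next theorem measures the best such coincidence.

\begin{theorem}\label{ThmDet}
Let $k\geq1$. Under Assumption \ref{AL},
$$h_n^*\asymp_{\bP}n^{-k/(k+d-1)}.$$
The upper bound also holds under Assumption \ref{AR}, and it is attained by $\psi_n$ with error at most $2/n$. The lower bound comes from a simplex that contains no design point.
\end{theorem}

\section{Estimation of a set}\label{SecEst}

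\subsection{Polytopes and boundary fragments}

Given a class, let $\tilde G_n$ be any member of it that meets every bright ellipsoid and contains no dark one. If there is no such member, $\tilde G_n$ is arbitrary. Put
$$\rho_n(\beta)=n^{-\frac{\beta}{\beta+d-1+(\beta-1)(d-1)/k}},\qquad \rho_n(\infty)=n^{-\frac{k}{k+d-1}}.$$

\begin{theorem}\label{ThmPoly}
Let $k\geq 1$. Under Assumption \ref{AL},
$$\mathcal R_n(\mathcal P_r)\asymp_{\bP}\rho_n(\infty),\qquad \mathcal R_n(\mathcal F_\beta)\asymp_{\bP}\rho_n(\beta).$$
The upper bounds are attained by $\tilde G_n$, and they also hold under Assumption \ref{AR}.
\end{theorem}

\subsection{Recovering any convex set}

A smooth boundary can oscillate around the single worst direction and use it again and again. A convex boundary cannot, since its normal has to turn. It therefore needs many bad directions at once, and the next theorem shows that a few grids do not offer enough of them.

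\begin{theorem}\label{ThmGeom}
There is a number $W_n$, depending on $n$ and on the matrices, such that for all shifts and all $K,L\in\mathcal C$,
\begin{equation}\label{Sampling}
|K\triangle L|\leq \frac Cn\,\#\{i:X_i\in K\triangle L\}+W_n,
\end{equation}
and which has the following properties.
\begin{enumerate}
\item Under either assumption, if $k\geq\max(d,3)$, then $\bE W_n\leq Cn^{-2/(d+1)}$.
\item Under either assumption, if $k=d=2$, then $\bE W_n\leq Cn^{-2/3}(\ln n)^{1/3}$.
\item Under Assumption \ref{AL}, if $k=d-1\geq2$, then $\bE W_n\leq Cn^{-2/(d+1)}(\ln n)^{2d-1}$.
\item If $k=d=2$, $A_1$ is the identity and $A_2$ is the rotation by $\pi/6$, then $W_n\leq n^{-2/3+o(1)}$.
\item Under either assumption, $W_n\leq Cn^{-1/d}$ for every $k\geq 1$.
\end{enumerate}
\end{theorem}

Taking for $K$ the convex hull of the design points in $L$, we see that this hull misses a volume at most $W_n$. The first item thus extends the upper bound of \cite{BL98} from the ball to all convex bodies simultaneously.

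Let $\hat G_n$ be a least square estimator on $\mathcal C$, that is, a maximizer of $\sum_i(2Y_i-1)\mathds 1(X_i\in G')$ over $G'\in\mathcal C$.

\begin{corollary}\label{CorLSE}
In each case of Theorem \ref{ThmGeom}, for all shifts and all $x>0$,
$$\sup_{G\in\mathcal C}\PP_G\left[|\hat G_n\triangle G|>W_n+C\left(n^{-2/(d+1)}+\frac xn\right)\right]\leq e^{-x}.$$
\end{corollary}

We now turn to lower bounds. The first one is classical, and is included for completeness.

\begin{theorem}\label{ThmLB}
For every deterministic design of $N$ points, $\mathcal R_n(\mathcal C)\geq cN^{-2/(d+1)}$. If $k=2$ and Assumption \ref{AL} holds, then
$$\mathcal R_n(\mathcal C)\gtrsim_{\bP}n^{-2/(d+1)}(\ln n)^{1/(d+1)}.$$
\end{theorem}

Integrate the bound of Corollary \ref{CorLSE} in $x$, and apply Markov's inequality to $W_n$. Together with Theorems \ref{ThmPoly} and \ref{ThmLB}, this gives the minimax rates.

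\begin{theorem}\label{ThmMain}
Under either assumption, if $k\geq\max(d,3)$, then
$$\mathcal R_n(\mathcal C)\asymp_{\bP}n^{-2/(d+1)}.$$
Under Assumption \ref{AL}, $\mathcal R_n(\mathcal C)\asymp_{\bP}n^{-1/d}$ if $k=1$, and $\mathcal R_n(\mathcal C)\asymp_{\bP}n^{-2/3}(\ln n)^{1/3}$ if $k=d=2$. All these rates are attained by $\hat G_n$.
\end{theorem}

\section{Conclusion and discussion}\label{SecDisc}

Table \ref{Table1} displays the planar case, where every rate is determined up to constants.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
& $\mathcal P_r$ & $\mathcal F_2$ & $\mathcal C$\\
\hline
One grid & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$\\
Two grids & $n^{-2/3}$ & $n^{-4/7}$ & $n^{-2/3}(\ln n)^{1/3}$\\
$k\geq3$ grids & $n^{-k/(k+1)}$ & $n^{-2k/(3k+1)}$ & $n^{-2/3}$\\
\hline
(RD), known & $(\ln n)/n$ & $n^{-2/3}$ & $n^{-2/3}$\\
\hline
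\end{tabular}
\caption{Minimax rates for $d=2$, under Assumption \ref{AL}. On grids, the separation rate equals the rate on $\mathcal P_r$.}
\label{Table1}
\end{table}

The two sources of error described in \cite{Brunel2014} are both visible. For $d=2,3$, the risk on $\mathcal C$ is, up to logarithms, the larger of the separation rate $n^{-k/(k+d-1)}$ and the complexity rate $n^{-2/(d+1)}$. In every dimension these two rates coincide at $k=2$. Facets of all sizes then contribute equally to the error, and summing over the sizes produces the logarithm in Theorem \ref{ThmLB}.

Several questions are not settled here. For $d\geq4$, we only know that the least number of generic grids giving the rate $n^{-2/(d+1)}$ lies between $3$ and $d$; we conjecture that it is $3$. For $d=3$ and $k=2$, the power of the logarithm lies between $1/4$ and $5$. The lower bounds that depend on $k$ are proved under Assumption \ref{AL} only. Finally, the exceptional set of matrices depends on $n$, and our only explicit design is the one in item 4 of Theorem \ref{ThmGeom}.

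\section{Proofs}\label{SecProofs}

We use the following mean value formulas. Let $\Lambda$ be a lattice of determinant one, distributed according to the invariant probability measure, and let $f\geq0$ be a Borel function. Then $\bE\sum_{u\in\Lambda\setminus0}f(u)=\int f$, and the sum over primitive vectors has mean $\zeta(d)^{-1}\int f$ \cite{Siegel}. For $d\geq3$, the sum of $f(u,u')$ over linearly independent pairs has mean $\iint f$, and the sum over such pairs of primitive vectors has mean $\zeta(d)^{-2}\iint f$ \cite{Rogers}. For $d=2$, this last mean is
\begin{equation}\label{Schmidt}
\frac1{\zeta(2)}\sum_{t\in\Z\setminus0}\frac{\varphi(|t|)}{|t|}\iint f(u,u')\,\delta\big(\det(u,u')-t\big)\,du\,du',
\end{equation}
where $\varphi$ is Euler's function and $\delta$ is the Dirac mass \cite{Schmidt60}.

Under Assumption \ref{AL}, the law of $n^{-1/d}\Lambda_j^*$ has a bounded density with respect to the invariant measure, since a compact set meets only finitely many of its translates by $SL_d(\Z)$. So these formulas hold as upper bounds, up to a constant. Under either assumption the matrices stay in a compact set, so nonzero dual vectors have length at least $cn^{1/d}$.

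\subsection{Proof of Theorem \ref{ThmDet}}

\paragraph{Upper bound}
Call a centered ellipsoid $E$ \emph{resonant} if every $\Lambda_j^*$ has a nonzero vector in $dE^\circ$.

\begin{lemma}\label{LemCount}
If $E$ is not resonant, every translate of $E$ inside $Q$ contains at least $2^{-d}n|E|$ design points.
\end{lemma}

\begin{proof}
In a Euclidean norm, the covering radius of a lattice times the length of its shortest nonzero dual vector is at most $d/2$ \cite{Ban}. In the norm with unit ball $E$, this gives $\Lambda_j+E/2=\R^d$ for some $j$. Hence $E/2$ contains a fundamental domain $F$ of $\Lambda_j$, of volume $1/n$. The set $x+E/2$ is covered by the sets $p+F$ with $p\in(\Lambda_j+t_j)\cap(x+E)$. Compare the volumes.
\end{proof}

\begin{lemma}\label{LemProb}
Under either assumption, a symmetric convex body $F$ contains a nonzero vector of $\Lambda_j^*$ with probability at most $C|F|/n$. If $d\geq3$ and $F$ is an ellipsoid, it contains two linearly independent ones with probability at most $C(|F|/n)^2$.
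\end{lemma}

\begin{proof}
By scaling we may take $n=1$. Under Assumption \ref{AL}, use the mean value formulas. Under Assumption \ref{AR}, let $\varrho$ be the radial function of $F$ in a uniform direction. The first probability is at most
$$\bE\,\#\{z\in\Z^d:0<\|z\|\leq\varrho\}\leq3^d\,\bE\varrho^d=C|F|.$$
Two independent vectors in $F$ span a plane $H$ whose lattice has determinant at most the area of $F\cap H$. Now $\Z^d$ has at most $Cx^d$ primitive sublattices of rank two with determinant at most $x$ \cite{Schmidt68}. So the second probability is at most $C\,\bE[\operatorname{area}(F\cap H)^d]$, where $H$ is a uniform plane through the origin. For an ellipsoid, this expectation is a constant times $|F|^2$ \cite{FT}.
\end{proof}

In particular, by independence,
\begin{equation}\label{ProbRes}
\bP[E\text{ is resonant}]\leq C(n|E|)^{-k}.
\end{equation}
A \emph{shape} is a sequence $a=(a_1,\ldots,a_d)$ of integer powers of $2$ with $a_1\leq\cdots\leq a_d\leq\sqrt d$.

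\begin{lemma}\label{LemNet}
For each shape $a$ there is a family $\mathcal N_a$ of at most $C\prod_ia_i^{2i-d-1}$ centered ellipsoids with semi-axes $a$, such that every centered ellipsoid $F$ with these semi-axes satisfies $E/2\subseteq F\subseteq2E$ for some $E\in\mathcal N_a$. Every symmetric convex body $M\subseteq[-1,1]^d$ satisfies $E\subseteq M\subseteq8\sqrt d\,E$ for some $E$ in $\mathcal N=\bigcup_a\mathcal N_a$.
\end{lemma}

\begin{proof}
Let $\Delta=\operatorname{diag}(a)$. Let $\mathcal U$ be the set of rotations $e^S$, where $S$ is skew-symmetric and $|S_{il}|\leq a_i/(4da_l)$ for $i<l$. Then $\mathcal U=\mathcal U^{-1}$, and its Haar measure is at least $c\prod_{i<l}a_i/a_l$. Since $\|\Delta^{-1}S\Delta\|\leq1/4$, we have $U\Delta B\subseteq\sqrt2\,\Delta B$ for $U\in\mathcal U$. Take a maximal family of disjoint sets $U_m\mathcal U$.It has at most $C\prod_{i<l}a_l/a_i=C\prod_ia_i^{2i-d-1}$ members, and every rotation lies in some $U_m\mathcal U\mathcal U$. So the ellipsoids $U_m\Delta B$ have the required property.

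For the last claim, John's theorem gives an ellipsoid $J$ with $J\subseteq M\subseteq\sqrt dJ$. Apply the first claim to an $F$ with dyadic semi-axes such that $2F\subseteq J\subseteq4F$.
\end{proof}

By \eqref{ProbRes}, the expected number of resonant $E\in\mathcal N$ with $a_1\cdots a_d\geq h$ is at most
$$Cn^{-k}\sum_{a:\,a_1\cdots a_d\geq h}(a_1\cdots a_d)^{1-d-k}\prod_{i\geq2}a_i^{2i-2}\leq Cn^{-k}h^{1-d-k}.$$
Here we summed first over $a_1$ and then over the other $a_i\leq\sqrt d$. Take $h=C_\varepsilon\rho_n(\infty)$. With probability at least $1-\varepsilon$, there is no such $E$. By John's theorem and Lemma \ref{LemNet}, a convex set $K\subseteq Q$ of positive volume contains a translate of some $E\in\mathcal N$ with $|E|\geq c|K|$. Since $nh$ grows like a power of $n$, Lemma \ref{LemCount} shows that
\begin{equation}\label{AllRich}
\text{every convex subset of $Q$ of volume at least $Ch$ contains a rich ellipsoid.}
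\end{equation}

Ellipsoids form a Vapnik--Chervonenkis class, so they cut out at most $n^C$ subsets of the design. Let $\mathcal E$ be the event that the average noise on every rich ellipsoid is less than $1/2$ in absolute value. Its complement has probability at most $2n^Ce^{-(\ln n)^2/(8\sigma^2)}\leq1/n$. On $\mathcal E$, the rich ellipsoids inside $G$ are bright and those disjoint from $G$ are dark. Hence $\gamma_n(\psi_n,Ch)\leq2/n$.

\paragraph{Lower bound}
Let $0<w\leq\ell\leq1$. Call a unit vector $\theta$ a \emph{$(w,\ell)$-coincidence} if every $\Lambda_j^*$ has a nonzero vector of length at most $1/w$ whose angle with $\theta$ is at most $w/\ell$. With $c_0=1/(16k)$, define the disc
$$D=\{y:|y\cdot\theta|\leq c_0w,\ \|y-(y\cdot\theta)\theta\|\leq c_0\ell\}.$$

\begin{lemma}\label{LemDisc}
Let $\theta$ be a $(w,\ell)$-coincidence, let $x\in\R^d$, and let $I$ be an interval of length $4w$. For at least half of the $t\in I$, the set $x+t\theta+D$ contains no design point.
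\end{lemma}

\begin{proof}
After passing to multiples, the dual vectors $u_j$ satisfy $1/(2w)<\|u_j\|\leq1/w$. Then $|u_j\cdot y|\leq2c_0$ on $D$. If the disc meets $\Lambda_j+t_j$, the number $u_j\cdot(x+t\theta-t_j)$ is therefore within $2c_0$ of an integer. As $t$ runs over $I$, this number runs over an interval of length at least one. So each $j$ excludes a proportion at most $8c_0$ of $I$.
\end{proof}

\begin{lemma}\label{LemSecond}
Let Assumption \ref{AL} hold. Let $S_i$ be finitely many disjoint spherical caps, all inside a cap of radius $1/2$. Put
$$\Gamma_i=\{u:0<\|u\|\leq1/w,\ u/\|u\|\in S_i\},\qquad\mu_i=\frac{|\Gamma_i|}{\zeta(d)n},\qquad\Sigma=\sum_i\mu_i^k,$$
and assume that all $\mu_i\leq1$. If $d=2$, put $q=1/(w\sqrt n)$ and assume that, for each $i$, the caps within distance $1/q$ of $S_i$ contribute at most $1$ to $\Sigma$. Then the probability that no $\Gamma_i$ meets all the $\Lambda_j^*$ is at most $C/\Sigma+\delta_q$. Here $\delta_q=0$ if $d\geq3$, and $\delta_q\to0$ as $q\to\infty$ if $d=2$.
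\end{lemma}

\begin{proof}
It is enough to treat the invariant measure. Let $N_{ij}$ be the number of primitive vectors of $\Lambda_j^*$ in $\Gamma_i$, and let $Z=\sum_i\prod_jN_{ij}$. Then $\bE Z=\Sigma$. Distinct primitive vectors in $\bigcup_i\Gamma_i$ are linearly independent, so
$$\bE[N_{ij}N_{i'j}]=\mathds 1(i=i')\mu_i+\omega_{ii'}\mu_i\mu_{i'},$$
where $\omega_{ii'}=1$ if $d\geq3$. If $d=2$, we evaluate \eqref{Schmidt} in polar coordinates, using
$$\int_0^q\!\!\int_0^q\varrho\varrho'\,\delta(\varrho\varrho's-t)\,d\varrho\,d\varrho'=\frac t{s^2}\ln_+\frac{q^2s}t,\qquad s,t>0.$$
We find that $\omega_{ii'}$ is the average of $\omega(q^2|\sin(\alpha-\alpha')|)$ over the angles $\alpha\in S_i$ and $\alpha'\in S_{i'}$, where
$$\omega(x)=\frac{4\zeta(2)}{x^2}\sum_{1\leq t\leq x}\varphi(t)\ln\frac xt.$$
This function is bounded. It tends to $1$ at infinity, because $\sum_{t\leq x}\varphi(t)\sim x^2/(2\zeta(2))$. So in $\bE Z^2=\sum_{i,i'}(\bE[N_{i1}N_{i'1}])^k$, the diagonal terms and the pairs within distance $1/q$ contribute at most $C\Sigma$. The other pairs contribute at most $(1+\delta_q)\Sigma^2$. In all dimensions we get $\operatorname{Var}Z\leq C\Sigma+\delta_q\Sigma^2$, and Chebyshev's inequality concludes.
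\end{proof}

\begin{lemma}\label{LemExist}
Let Assumption \ref{AL} hold, let $\beta\in(1,2]\cup\{\infty\}$ and $\varepsilon>0$. Put $w=c_\varepsilon\rho_n(\beta)$ and $\ell=w^{1/\beta}$, with $c_\varepsilon$ small enough. With probability at least $1-\varepsilon$, there is a $(w,\ell)$-coincidence within angle $1/(10d)$ of the last basis vector.
\end{lemma}

\begin{proof}
If $k=1$, then $\rho_n(\beta)=n^{-1/d}$, and any fixed open cone contains a dual vector of length at most $Cn^{1/d}$. Let $k\geq2$. Pack the given cap with caps of radius $w/\ell$; their number is of order $(\ell/w)^{d-1}$. Each $\mu_i$ is of order $(nw\ell^{d-1})^{-1}$, so $\Sigma$ is of order
\begin{equation}\label{Balance}
\left(\frac\ell w\right)^{d-1}(nw\ell^{d-1})^{-k}=\left(\frac{\rho_n(\beta)}w\right)^{k+d-1+(k-1)(d-1)/\beta}.
\end{equation}
This is a constant, which is large when $c_\varepsilon$ is small. In particular $\mu_i\to0$. If $d=2$, then $q\to\infty$, and the proportion of caps within $1/q$ of a given one tends to zero. Apply Lemma \ref{LemSecond} and take the center of a successful cap.
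\end{proof}

Apply Lemma \ref{LemExist} with $\beta=\infty$, so that $\ell=1$. Lemma \ref{LemDisc} gives a disc near the center of $Q$ with no design point. It contains a simplex $G$ of volume at least $cw$. Since $\PP_G=\PP_\emptyset$, every test has $\gamma_n(\psi,cw)\geq1$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{ThmPoly}}

\paragraph{Upper bounds}
On the event $\mathcal E$, the set $G$ satisfies the conditions that define $\tilde G_n$. Hence $\tilde G_n$ satisfies them too, and neither $G\setminus\tilde G_n$ nor $\tilde G_n\setminus G$ contains a rich ellipsoid. The complement of $\mathcal E$ adds at most $1/n$ to the risk. On $\mathcal P_r$, each of the two differences is a union of at most $C$ convex sets, so \eqref{AllRich} gives the result.

On $\mathcal F_\beta$, put $w=C_\varepsilon\rho_n(\beta)$ and $\ell=w^{1/\beta}$. Suppose that the two boundary functions differ by more than $C'w$ at some point $y$. On a cube of side $\ell$ in $[0,1]^{d-1}$ that contains $y$, both are within $Cw$ of their tangent maps at $y$. Near a vertex where it is largest in modulus, the difference of the tangent maps has constant sign and modulus at least $C'w/2$ on a subcube of side $\ell/(4d)$. Gradients are uniformly bounded in the class. So if $C'$ is large, one of the two set differences contains a translate of some $E\in\mathcal N_a$, where $a$ is a fixed shape of order $(w,\ell,\ldots,\ell)$.

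By \eqref{ProbRes}, the expected number of resonant members of $\mathcal N_a$ is at most a constant times \eqref{Balance}. This is less than $\varepsilon$ if $C_\varepsilon$ is large. If none is resonant, the translate is rich, since $nw\ell^{d-1}$ grows like a power of $n$. This is a contradiction, so $|G\triangle\tilde G_n|\leq C'w$.

\paragraph{Lower bounds}
If two members $G,G'$ of a class $\mathcal G$ contain the same design points, then $\PP_G=\PP_{G'}$, and the triangle inequality gives
\begin{equation}\label{TwoPoint}
\mathcal R_n(\mathcal G)\geq|G\triangle G'|/2.
\end{equation}
For $\mathcal P_r$, take the empty simplex of Theorem \ref{ThmDet} and a half-size copy inside it.

For $\mathcal F_\beta$, take $w,\ell,\theta$ from Lemma \ref{LemExist}. Let $H$ be the hyperplane through the center of $Q$ with normal $\theta$. Choose $c\ell^{1-d}$ points $x_i\in H$ within $1/4$ of the center, with $\ell$-separated horizontal projections. By Lemma \ref{LemDisc} and averaging, there is $t\in[0,4w]$ for which at least half of the discs $x_i+t\theta+D$ contain no design point. The hyperplane $H+t\theta$ is the graph of an affine function $g$ with values in $[1/4,3/4]$. At the center of each empty disc, add to $g$ a fixed smooth bump, rescaled to radius $c_0\ell/2$ and height $c'w=c'\ell^\beta$. If $c'$ is small, the new function belongs to the class, and the region between the two graphs lies in the empty discs. This region has volume at least $cw$. Apply \eqref{TwoPoint}.\hfill$\blacksquare$

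\subsection{Proof of Theorem \ref{ThmGeom}}

\paragraph{Reduction to blind points}
Let $L\in\mathcal C$ have nonempty interior. For an interior point $x$, let $M_x=(L-x)\cap(x-L)$ be its Macbeath region, translated to the origin. With $C_1=96\sqrt d$, put
$$L_E=\{x\in\operatorname{int}L:12E\subseteq M_x\subseteq C_1E\},\qquad E\in\mathcal N.$$
These sets cover the interior of $L$, by Lemma \ref{LemNet}. The \emph{blind set} $\mathcal B(L)$ is the union of the $L_E$ over all resonant $E$.

\begin{lemma}\label{LemBlind}
For every $K\in\mathcal C$, we have $|L\setminus K|\leq|\mathcal B(L)|+\frac Cn\#\{i:X_i\in L\setminus K\}$.
\end{lemma}

\begin{proof}
Let $\Omega=\operatorname{int}L\setminus(K\cup\mathcal B(L))$. A point $x\in\Omega$ lies in some $L_E$ with $E$ not resonant. Some open half-space with $x$ on its boundary misses $K$. The half of $x+4E$ in this half-space contains a translate of $E$. By Lemma \ref{LemCount}, the set $x+M_x/3$ therefore contains at least $cn|M_x|$ design points of $L\setminus K$.

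Choose a maximal family of points $x_m\in\Omega$ for which the sets $x_m+M_{x_m}/3$ are disjoint. It is finite, and it remains to show that the sets $x_m+M_{x_m}$ cover $\Omega$. For $x\in\Omega$, maximality gives $x+v/3=x_m+v'/3$ with $v\in M_x$ and $v'\in M_{x_m}$. Place the origin at $x_m$. Then $L$ contains $x+v=v'-2x$ and $-v'$, so it contains their midpoint $-x$. Hence $x\in M_{x_m}$.
\end{proof}

Thus \eqref{Sampling} holds for any $W_n\geq2\sup_L|\mathcal B(L)|$. The next lemma is the main use of convexity: a convex body can use each ellipsoid only a bounded number of times.

\begin{lemma}\label{LemOnce}
For all $L$ and $E$, we have $|L_E|\leq C|E|$.
\end{lemma}

\begin{proof}
After a linear change of variables, $12E=B$. Let $x\in L_E$ and $P=(L-x)^\circ$. Then $0\in P\subseteq B$, and $\operatorname{conv}(P\cup-P)=M_x^\circ\supseteq B/(8\sqrt d)$. So $P$ has width at least $1/(8\sqrt d)$ in every direction. By John's theorem, it contains a ball $u_0+2\varrho B$, where $\varrho>0$ depends only on $d$. It follows that
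$$u\cdot(z-x)\leq1-\varrho\|z-x\|\qquad\text{for all }z\in L,\ u\in u_0+\varrho B.$$
Let $z(u)$ be the maximizer of $u\cdot z$ over $L$; it is unique for almost every $u$. The left side is nonnegative at $z(u)$. Hence $\|z(u)-x\|\leq1/\varrho$ on a set of $u\in B$ of volume at least $|\varrho B|$. Integrating over $x\in L_E$ and using Fubini's theorem, we get $|L_E|\,|\varrho B|\leq|B|\,|B/\varrho|$.
\end{proof}

The proof of the next lemma is a variant of Holditch's classical theorem on sliding chords.

\begin{lemma}\label{LemThin}
Let $0<s\leq\ell$, and let $\Omega\subseteq\operatorname{int}L$ be a measurable set of diameter at most $\tau$. Suppose that for each $x\in\Omega$ there are orthonormal vectors $v,v'$ such that $|y\cdot v|\leq s$ and $|y\cdot v'|\leq\ell$ for all $y\in M_x$. Then $|\Omega|\leq C\ell^2\tau^{d-2}$. If $v$ does not depend on $x$, then $|\Omega|\leq Cs\ell\tau^{d-2}$.
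\end{lemma}

\begin{proof}
First consider a planar convex body and a Borel set $V\subseteq\R^2$. We claim that the midpoints of the chords $[p,p']$ with $(p-p')/2\in V$ cover an area at most $2|V|$. Parametrize the boundary by arc length. The Lipschitz maps $(p+p')/2$ and $(p-p')/2$ have the same absolute Jacobian. The second takes almost every value at most twice, because the length of parallel chords is a concave function of their position. The area formula gives the claim. Note also that every interior point is the midpoint of a chord, by the intermediate value theorem.

Now let $x\in\Omega$. By the Cauchy--Binet formula, there is a coordinate plane $\Pi$ on which the minor of $(v,v')$ is at least $1/d$ in modulus. Then the projection of $v$ on $\Pi$ has length at least $1/d$, and
$$M_x\cap\Pi\subseteq\{y\in\Pi:\|y\|\leq C\ell,\ |y\cdot v|\leq s\}.$$
The set on the right has area at most $Cs\ell$, and lies in a disc of radius $C\ell$. If $x$ is the midpoint of a chord $[p,p']$ of $L\cap(x+\Pi)$, then $(p-p')/2\in M_x\cap\Pi$. Apply the claim in each section parallel to $\Pi$. In the first case take $V$ to be the disc, and in the second case take the set on the right. Then integrate over the other $d-2$ coordinates and sum over the planes $\Pi$.
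\end{proof}

\paragraph{A first moment bound}
Fix $w>0$, and let $x\in L_E$ with $E\in\mathcal N_a$. If $a_1<w$, then $x$ is within $C_1w$ of $\partial L$. Such points have volume at most $Cw$, since the surface area of $L$ is at most that of $Q$. The points with $a_2<\sqrt w$ also have volume at most $Cw$, by Lemma \ref{LemThin}. Call a shape \emph{thick} if $a_1\geq w$ and $a_2\geq\sqrt w$. By Lemma \ref{LemOnce},
\begin{equation}\label{Master}
|\mathcal B(L)|\leq Cw+C\sum_{a\text{ thick}}\ \sum_{E\in\mathcal N_a\text{ resonant}}|E|.
\end{equation}
The right side does not depend on $L$. By \eqref{ProbRes} and Lemma \ref{LemNet}, the inner sum has expectation at most $C\Theta(a)$, where
\begin{equation}\label{Theta}
\Theta(a)=n^{-k}\prod_{i=1}^da_i^{2i-d-k}=w\left(nw^{(d+1)/2}\right)^{-k}\prod_{i=1}^d\lambda_i^{2i-d-k}.
\end{equation}
Here $\lambda_1=a_1/w$, and $\lambda_i=a_i/\sqrt w$ for $i\geq2$. For a thick shape, all the $\lambda_i$ are at least $1$.

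If $k\geq d+1$, all the exponents in \eqref{Theta} are negative, and the sum over the dyadic $\lambda_i$ converges. The choice $w=n^{-2/(d+1)}$ proves item 1 in this case. If $k=d=2$, the sum is at most $Cn^{-2}w^{-2}\ln(1/w)$, and $w=n^{-2/3}(\ln n)^{1/3}$ proves item 2. If $w=Cn^{-1/d}$ with $C$ large, no ellipsoid of thick shape is resonant, which proves item 5.

\paragraph{Types}
From now on, $w=n^{-2/(d+1)}$ and all shapes are thick. Let $e_1(E),\ldots,e_d(E)$ be unit vectors along the axes of $E$, from the shortest to the longest. Angles are taken between lines. For each resonant $E$, fix nonzero vectors $u_i(E)\in\Lambda_i^*\cap dE^\circ$, $i=1,\ldots,k$. Let $b_i$ be the power of $2$ with $b_i/2<\|u_i(E)\|\leq b_i$. The \emph{type} of $E$ is $(a,b_1,\ldots,b_k)$. Since $cn^{1/d}\geq w^{-1/2}$, we have
\begin{equation}\label{Angles}
\frac1{a_2}\leq b_i\leq\frac{2d}{a_1},\qquad\angle\big(u_i(E),e_1(E)\big)\leq\frac C{a_2b_i}.
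\end{equation}
There are at most $C(\ln n)^{d+k}$ types. For each type, fix an index $j$ for which $b_j$ is largest, and write $b=b_j$.

Put $s_i=a_1b_i\leq2d$. Then $|dE^\circ\cap b_iB|\leq Cs_i/|E|$. By Lemma \ref{LemProb}, the terms of a given type in \eqref{Master} have expected sum at most
\begin{equation}\label{Plain}
C\,\Theta(a)\,s_1\cdots s_k.
\end{equation}

\paragraph{The explicit design}
In the setting of item 4, identify $\R^2$ with $\mathbb C$. Then $u_1(E)=\sqrt n\,z_1$ and $u_2(E)=\sqrt n\,e^{\mathrm i\pi/6}z_2$, where $z_1,z_2$ are nonzero Gaussian integers. Write $\bar z_1z_2=p+\mathrm ip'$. The determinant of the two vectors is $n(p+\sqrt3p')/2$, and it is at most $Cb/a_2$ in modulus. So
$$|p+\sqrt3p'|\leq\alpha:=\frac{Cb}{na_2},\qquad|p-\sqrt3p'|\leq\alpha':=\frac{2b^2}n.$$
Every nonzero integer pair satisfies $|p^2-3p'^2|\geq1$. Hence there is no solution if $\alpha\alpha'<1$. Otherwise, the values of $p-\sqrt3p'$ at two solutions differ by at least $1/(2\alpha)$, so there are at most $5\alpha\alpha'$ solutions. By the divisor bound in $\Z[\mathrm i]$, a type involves at most $n^{o(1)}b^3/(n^2a_2)$ pairs $(u_1,u_2)$.

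Each pair accounts for a blind area at most $Ca_2/b$. This follows from the second part of Lemma \ref{LemThin}, with $v=u_j/\|u_j\|$. So a type contributes at most $n^{o(1)}b^2/n^2\leq n^{o(1)}w$, which proves item 4.

\paragraph{Companions}
For $k\leq d$, the bound \eqref{Plain} is too weak for elongated ellipsoids. We improve it by showing that isolated resonant ellipsoids are negligible. Fix a type and a number $0<\eta\leq w$, and put
$$\tau=\frac{a_2}{b\eta},\qquad T=\frac{\tau^2}{a_1}.$$
From \eqref{Angles} and thickness we get
\begin{equation}\label{Scales}
\frac{a_1}{a_2}\leq\frac C{a_2b}\leq C\tau,\qquad c\leq\frac\tau{a_2}\leq CT.
\end{equation}
Let $E,E'$ be resonant ellipsoids of this type. Call $E'$ a \emph{companion} of $E$ if
$$u_j(E')\text{ is not parallel to }u_j(E),\qquad E'^\circ\subseteq C_2TE^\circ,\qquad\angle\big(e_1(E),e_1(E')\big)\leq C_2\tau,$$
where $C_2$ is a large constant. This notion does not involve $L$.

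\begin{lemma}\label{LemComp}
Assume that $\tau\leq1$. The union of the sets $L_E$, over the resonant $E$ of the given type that have no companion, has volume at most $C\eta$.
\end{lemma}

\begin{proof}
Almost every point $x$ of this union has a unique nearest point $\pi(x)$ on $\partial L$. The unit vector $\nu(x)$ from $x$ towards $\pi(x)$ is an outer normal there, so $\pi(x)+\nu(x)$ lies on the bounded convex surface $\partial(L+B)$. Tile $\R^d$ by cubes of side $\tau$. At most $C\tau^{1-d}$ of them meet this surface. Group the points $x$ into clusters according to the cube containing $\pi(x)+\nu(x)$.

Let $x\in L_E$ and $t=\|x-\pi(x)\|$. Since $tB\subseteq M_x$, we have $t\leq C_1a_1$. Also $|y\cdot\nu(x)|\leq t$ on $M_x$, so $\angle(\nu(x),e_1(E))\leq Ca_1/a_2$. The norm with unit ball $E$ therefore satisfies
\begin{equation}\label{NormE}
\|y\|_E\leq C\left(\frac{|y\cdot\nu(x)|}{a_1}+\frac{\|y\|}{a_2}\right).
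\end{equation}

Let $x\in L_E$ and $x'\in L_{E'}$ be in the same cluster, and use the abbreviations $\pi,\pi',\nu,\nu'$. The metric projection onto $L$ is $1$-Lipschitz and maps $\pi+\nu$ to $\pi$. Hence $\|\pi-\pi'\|$ and $\|\nu-\nu'\|$ are at most $C\tau$. By convexity,
$$0\leq\nu'\cdot(\pi'-\pi)\leq(\nu'-\nu)\cdot(\pi'-\pi)\leq C\tau^2.$$
So $\|x-x'\|\leq C\tau$ and $|\nu'\cdot(x-x')|\leq C(\tau^2+a_1)$. By \eqref{Scales} and \eqref{NormE}, $\|x-x'\|_{E'}\leq T'$ with $T'=CT$. Thus $z=x'+(x'-x)/T'$ belongs to $L$. Since $x'=(T'z+x)/(1+T')$, convexity gives $M_x\subseteq(1+T')M_{x'}$, and so $E'^\circ\subseteq CTE^\circ$. Moreover, $\angle(e_1(E),e_1(E'))\leq C\tau$, again by \eqref{Scales}.

As $E$ has no companion, $u_j(E')$ must be parallel to $u_j(E)$. So all these vectors, within one cluster, are parallel to a single unit vector $v$. For each $x$ in the cluster, $|y\cdot v|\leq C/b$ on $M_x$. If $x\in L_E$, take a unit vector $v'\perp v$ in the span of $e_1(E)$ and $e_2(E)$; then $|y\cdot v'|\leq C_1a_2$ on $M_x$. By Lemma \ref{LemThin}, the cluster has volume at most $C\tau^{d-2}a_2/b$. Summing over the clusters gives $Ca_2/(b\tau)=C\eta$.
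\end{proof}

For each type with $\tau\leq1$, we may therefore keep in \eqref{Master} only the ellipsoids that have a companion, at the price of adding $C\eta$. The bound remains independent of $L$.

\paragraph{The case $k=d\geq3$}
Put $\lambda=\lambda_d$, $\kappa=1/(8d+1)$ and
$$\Xi=\frac{\lambda_1\cdots\lambda_{d-1}}{s_1\cdots s_k}.$$
We show that each type contributes at most $Cw\,\Xi^{-1/2}\lambda^{-\kappa/2}$ in expectation. The numbers $\lambda_i$ and $1/s_i$ range over geometric sequences bounded from below, so these contributions sum to at most $Cw$. This will complete item 1.

By \eqref{Theta}, the bound \eqref{Plain} is at most $Cw/\Xi$. This is enough when $\Xi\geq\lambda^\kappa$. When $\Xi<\lambda^\kappa$, take $\eta=w\lambda^{-\kappa}$. Since $\lambda\leq C/\sqrt w$,
$$\tau=\sqrt w\,\frac{\lambda_1\lambda_2}{s_j}\,\lambda^\kappa\leq C\sqrt w\,\lambda^{2\kappa}\leq1,\qquad T\leq C\lambda^{4\kappa}.$$
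If $E$ has a companion, then $\Lambda_j^*$ has two independent vectors in $CTE^\circ$, and every other dual lattice has a nonzero vector in $dE^\circ$. By Lemma \ref{LemProb}, this has probability at most $CT^{2d}(n|E|)^{-k-1}$. As $n|E|\geq c\lambda$ and $\Theta(a)\leq w$, the expected contribution is at most
$$C\eta+CwT^{2d}/\lambda\leq Cw\lambda^{-\kappa}\leq Cw\,\Xi^{-1/2}\lambda^{-\kappa/2}.$$

\paragraph{The case $k=d-1\geq2$}
To prove item 3, it suffices to show that each type contributes at most $Cw$ in expectation. Let $b'=\max_{i\neq j}b_i$ and $s'=a_1b'$. By \eqref{Theta}, the bound \eqref{Plain} is at most
\begin{equation}\label{PlainLast}
Cw\,\frac{s_j\,s'^{\,d-2}}{\lambda_1}\,\frac{a_d}{a_2}.
\end{equation}
Take $\eta=w$, so that $\tau=a_2\lambda_1/s_j$. If $\tau>1$, then \eqref{PlainLast} is at most $Cw$, and we are done. Assume that $\tau\leq1$. Let $E'$ be a companion of $E$, and write $u_i=u_i(E)$ and $u_i'=u_i(E')$. We have $\|u_j'\|\leq b$ and $|u_j'\cdot e_d(E)|\leq CT/a_d$. So any bound $\angle(u_j',e_1(E))\leq\alpha$ confines $u_j'$ to a box, determined by $E$, of volume at most
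\begin{equation}\label{Box}
Cb(b\alpha)^{d-2}T/a_d.
\end{equation}
We distinguish two cases. In each, we bound the probability by the expected number of choices of $u_1,\ldots,u_k$ and of the new vectors. By the mean value formula for independent pairs, each new vector multiplies \eqref{PlainLast} by $C/n$ times the volume available to it.

\emph{First case: $u_i'$ is not parallel to $u_i$ for some $i\neq j$.} By \eqref{Angles} and \eqref{Scales}, we can take $\alpha=C\tau$. By \eqref{Angles} applied to $E'$, the vector $u_i'$ lies within $C/a_2$ of the line spanned by $u_j'$. Given $u_j'$, it is therefore confined to a volume $Cba_2^{1-d}$. Since $n^{-2}=w^{d+1}$ and $b\tau=a_2/w$, the two new vectors give the factor
$$\frac C{n^2}\cdot\frac{b(b\tau)^{d-2}T}{a_d}\cdot ba_2^{1-d}=C\,\frac w{a_1}\,\frac{a_2}{a_d}\leq C\,\frac{a_2}{a_d}.$$

\emph{Second case: $u_i'$ is parallel to $u_i$ for all $i\neq j$.} By \eqref{Angles} applied to $E$ and $E'$, we can take $\alpha=C/(a_2b')$ in \eqref{Box}. The new vector $u_j'$ gives the factor
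$$\frac Cn\,b\left(\frac b{a_2b'}\right)^{d-2}\frac T{a_d}=C\left(\frac{s_j}{\lambda_2}\right)^{d-3}s'^{\,2-d}\,\frac{a_2}{a_d}\leq Cs'^{\,2-d}\,\frac{a_2}{a_d}.$$

In both cases, the product of the factor and \eqref{PlainLast} is at most $Cw$. This proves item 3.\hfill$\blacksquare$

\subsection{Proof of Corollary \ref{CorLSE}}

We first count the subsets of the design that are cut out by convex sets. On one grid, such a subset is determined by its convex hull. In the coordinates of the grid, this hull is a lattice polytope in a cube of side $Cn^{1/d}$. If its dimension is $m$, its volume relative to the lattice of its affine hull is at most $Cn$.

B\'ar\'any and Vershik \cite{BV} proved that, for $m\geq2$, the $m$-dimensional lattice polytopes of volume at most $V$ fall into at most $\exp(CV^{(m-1)/(m+1)})$ classes under lattice-preserving affine maps. A member of a given class is determined by the images of $m+1$ affinely independent vertices, for which there are at most $n^C$ choices. There are also at most $n^C$ points and segments. Taking the product over the $k$ grids, the number $N_0$ of subsets satisfies $\ln N_0\leq Cn^{(d-1)/(d+1)}$.

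Let $S$ and $S'$ be the sets of indices of the design points in $G$ and in $G'$. As in \cite{Brunel2014}, the least square criterion at $G'$ minus its value at $G$ equals
$$-\#(S\triangle S')+2\sum_{i\in S'\setminus S}\xi_i-2\sum_{i\in S\setminus S'}\xi_i.$$
This is nonnegative with probability at most $\exp(-\#(S\triangle S')/(8\sigma^2))$. By the union bound, with probability at least $1-e^{-x}$, the set $\hat G_n\triangle G$ contains at most $8\sigma^2(\ln N_0+x)$ design points. Apply \eqref{Sampling}.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{ThmLB}}

\paragraph{An arbitrary design}
We use the standard construction with caps, as in \cite{Schmidt75}. Let $v=2^{-d-1}/N$, where we may assume that $N$ is large. A ball of radius $1/4$ has at least $cv^{-(d-1)/(d+1)}$ disjoint caps of volume $v$. If its center is uniform in $[1/4,3/4]^d$, each cap contains a design point with probability at most $1/2$. So for some center, half of the caps are empty. Apply \eqref{TwoPoint} to the ball and to the ball with these caps removed.

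\paragraph{Two grids}
Let $S$ be a large constant, and define $w$ by $n^{-2}w^{-(d+1)}=S/\ln n$. Call $\ell$ a \emph{scale} if it is a power of $2$ in $[w^{1/8},1/8]$. The number of scales is of order $\ln n$. Call a unit vector \emph{covered} if, for some scale $\ell$, it lies within angle $\ell$ of a $(w,\ell)$-coincidence.

Fix a unit vector $\theta_0$. For each scale, pack the annulus of directions at an angle between $\ell/2$ and $\ell$ from $\theta_0$ with disjoint caps of radius $w/\ell$. Their number is of order $(\ell^2/w)^{d-1}$. In the notation of Lemma \ref{LemSecond}, each has $\mu_i$ of order $(nw\ell^{d-1})^{-1}$, which tends to zero. The contribution of one annulus to $\Sigma$ is of order
$$(\ell^2/w)^{d-1}(nw\ell^{d-1})^{-2}=S/\ln n,$$
whatever the scale. Hence $\Sigma\geq cS$. If $d=2$, then $1/q=n^{-1/6+o(1)}$ is much smaller than every scale. Only three annuli then come within $1/q$ of a given cap, so the additional hypothesis of the lemma holds. Therefore $\theta_0$ is covered with probability at least $1-C/S-o(1)$. By Fubini's theorem and Markov's inequality, half of the sphere is covered with probability at least $1-2C/S-o(1)$.

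On this event, Vitali's covering lemma gives disjoint spherical caps with centers $\theta_m$ and radii $\ell_m$, such that $\theta_m$ is a $(w,\ell_m)$-coincidence and $\sum_m\ell_m^{d-1}\geq c$. Place the origin at the center of $Q$, and consider the ball $c_0B$. Since $\ell_m^2/w\to\infty$, Lemma \ref{LemDisc} gives numbers
$$h_m\in\big[c_0\cos\ell_m+w,\ c_0\cos(\ell_m/2)-w\big]$$
such that the corresponding disc centered at $h_m\theta_m$ contains no design point. The slice $\{y\in c_0B:|y\cdot\theta_m-h_m|\leq c_0w\}$ lies in this disc, and has volume at least $cw\ell_m^{d-1}$. It also lies in the cap $\{y\in c_0B:y\cdot\theta_m\geq c_0\cos\ell_m\}$, and these caps are disjoint. So the two convex bodies
$$G^{\pm}=\{y\in c_0B:y\cdot\theta_m\leq h_m\pm c_0w\text{ for all }m\}$$
contain the same design points, while $|G^+\setminus G^-|\geq cw$. Apply \eqref{TwoPoint}.\hfill$\blacksquare$

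\end{document}
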